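# Identifying Nonlinearly-Mixed Causal Models from Multi-Node Interventions: Complete Invariants and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Under linear mixing, $O(\log d)$ multi-node do-interventions identify $d$ latent causal variables. We determine what do-interventions identify when the mixing is an arbitrary smooth embedding and the causal model is nonparametric. For every finite collection of interventions, with any targets and values, we exhibit a finite list of probabilities that can be computed from the data. We prove that this list is complete: two causal models that agree on it generate identical data under suitable mixings. The latent variables are therefore never identifiable, but their causal graph can be. For graphs of bounded in-degree, $\sqrt d$ environments are necessary and $O(\sqrt{d\log d})$ suffice. For unrestricted graphs, $d$ are necessary. If each environment knocks out each variable independently with probability $\gamma$, there is an all-or-nothing transition at $d/(1-\gamma)^2$ environments. Above it the whole graph is identified, and below it independent latent variables reproduce the data exactly.

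## 1 Introduction

Causal representation learning seeks a causal model of variables that are seen only through an unknown mixing function (Schölkopf et al., 2021). Most guarantees use interventions that affect one variable at a time. Bing et al. (2024) showed that interventions on many variables can be far more economical. Under linear mixing, do-interventions whose targets form a strongly separating system identify the latent variables, so $2\lceil\log_2 d\rceil$ environments suffice. They asked whether their principle, minimizing the number of coordinates with nonzero variance, carries over to nonlinear mixing.

Buchholz et al. (2023) gave an example in which do-interventions fail to identify nonlinearly mixed variables. This leaves the larger question open: what causal information survives nonlinear mixing, and do multi-node interventions still save environments?

We classify the surviving information for every finite design. Our **main contributions** are the following.

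1. We find a complete, finite set of invariants of a nonparametric causal model observed under do-interventions and smooth mixing (Theorem 7).
2. We prove a square-root law (Theorem 9). Data from $K$ environments can always be explained by a model in which fewer than $K^2$ variables have parents. Conversely, $O(\sqrt{d\log d})$ environments identify graphs of bounded in-degree.
3. We show that the saving disappears for dense graphs (Theorem 10), and we locate the sharp threshold for random knockouts (Theorem 11).

| Mixing | Goal | Number of environments |
|---|---|---|
| linear | variables | $2\lceil\log_2d\rceil$ suffice (Bing et al., 2024) |
| smooth | variables | no finite number suffices |
| smooth | graphs of in-degree at most $\Delta$ | between $\sqrt d$ and $O(\Delta\sqrt{d\log d})$ |
| smooth | all graphs | at least $d$ |
| smooth | graph, from random knockouts | threshold at $d/(1-\gamma)^2$ |

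## 2 Motivating Example

**Example 1.** Each do-intervention confines the observations to a submanifold. We compare two designs in which every target is clamped to zero.

First, label $d=2^k\ge8$ variables by binary strings. For each position and each bit value, clamp the variables whose label has that value in that position. These $2k$ environments are strongly separating, so they resolve any linear mixing. Two of their supports meet in codimension at least two, so no support cuts another into pieces. A nonlinear map has room to move probability mass around the intersections. Theorem 7 will show that *every* causal model is compatible with the data from this design.

Second, arrange $d=n^2$ variables in a square array. Use $n$ environments that each leave one row free, and $n$ that each clamp one column. Let $Z_j$ lie in a given row and column. The support of the column environment meets the support of the row environment in the hypersurface $\{Z_j=0\}$. This hypersurface cuts the row support in two, and no mixing changes the probabilities of the two sides. Thus $2\sqrt d$ environments reveal one number for each of the $d$ variables.

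The information comes from *pairs* of environments, which is the source of the square root.

## 3 Identifiability from Multi-Node Interventions

### 3.1 Problem Setting

**Notation.** We write $[d]=\{1,\dots,d\}$, and $\mathbf 1_A$ for the indicator vector of $A\subseteq[d]$. Smooth means $C^\infty$. The pushforward of a measure is $h_*\mu$. For a diffeomorphism $h$, the pullback is $h^*\mu=(h^{-1})_*\mu$, and we use the same symbol for densities.

**Data Generating Process.** A structural causal model (SCM) is a tuple $p=(p_1,\dots,p_d)$ of smooth, positive conditional densities $p_j(z)=p_j(z_j\mid z_{\mathrm{Pa}_j})$ on $\mathbb R^d$. Its graph $\mathcal G$ is acyclic and has an edge $i\to j$ exactly when $p_j$ depends on $z_i$.

We identify a do-intervention with its *flat*
$$F=\{z: z_j=a_j\text{ for all }j\in T\}.$$
Here $T$ is the target set and $S(F)=[d]\setminus T$ is the *free set*. The interventional distribution $\mu_F$ lives on $F$ and has density
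$$\rho_F=\prod_{j\in S(F)}p_j\tag{1}$$
with respect to $dz_{S(F)}$.

A *design* is a list of flats $F_1,\dots,F_K$, with targets $T_e$ and free sets $S_e$. We assume that each variable is free in some environment. The observational environment $F_e=\mathbb R^d$ is allowed but not required. In a *knockout design*, all flats pass through a common point $a$. We then name a flat through $a$ by its free set $A$ and write $\mu_A$.

The observation space is an open set $\mathcal X\subseteq\mathbb R^m$. A *mixing* is a smooth embedding $f:\mathbb R^d\to\mathcal X$ whose image is closed in $\mathcal X$. A *model* consists of an SCM, a design and a mixing. Its *data* are the distributions $P_e=f_*\mu_{F_e}$ for $e\in[K]$. The learner knows neither $d$, nor the targets, nor the intervention values.

**Objective.** We want to know which properties of the SCM the data determine, and in particular whether they determine the graph. Superfluous edges cannot be excluded in general. For instance, replacing $Z_j$ by $Z_j(1+Z_i^2)$ preserves all knockouts at zero and can create an edge. We therefore ask that every true edge be forced.

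**Definition 2 (Identified graph).** The graph $\mathcal G$ of a model is *identified within a class of graphs* if every model with the same data and with graph in that class has a graph that contains $\mathcal G$, after relabeling the nodes.

### 3.2 Assumptions

The classification needs no further assumptions, only two notions that depend on the design alone.

**Definition 3 (Derivable flat).** A flat $F$ of positive dimension is *derivable* if there are real numbers $\alpha_e$ with
$$\mathbf 1_{S(F)}=\sum_{e:\,F_e\supseteq F}\alpha_e\mathbf 1_{S_e}.\tag{2}$$

Every observed flat of positive dimension is derivable. Evaluating (2) at a free coordinate of $F$ gives $\sum_e\alpha_e=1$. Hence a coordinate that is free in all $F_e\supseteq F$ is free in $F$. A derivable flat is therefore the intersection of the observed flats that contain it, and there are only finitely many.

**Definition 4 (Walls and chambers).** A *wall* of a derivable flat $F$ is a nonempty intersection $F\cap F_e$ of codimension one in $F$. Then $T_e\cap S(F)=\{j\}$ for some $j$, the *direction* of the wall. The *chambers* of $F$ are the connected components left after removing its walls. The *chamber probabilities* of an SCM are the numbers $\mu_F(C)$, for all derivable $F$ and all chambers $C$ of $F$.

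Our positive results on graphs use knockout designs and one inequality per edge. Put
$$\pi_j=\mu_{\{j\}}(z_j>a_j),\qquad \pi_{j|i}=\mu_{\{i,j\}}(z_j>a_j).$$
If $i$ is not a parent of $j$, both interventions clamp all parents of $j$, so $\pi_{j|i}=\pi_j$.

**Assumption 5 (Faithfulness at $a$).** For every edge $i\to j$, we have $\pi_{j|i}\ne\pi_j$.

**Lemma 6 (Generic values are faithful).** *Let $G_j(z)=\int_{z_j}^\infty p_j(t\mid z_{\mathrm{Pa}_j})\,dt$. Suppose that for each edge $i\to j$, the function $G_j$ is $C^1$ and $\partial_iG_j\neq0$ almost everywhere. Then Assumption 5 holds for almost every $a$.*

In particular, this covers every SCM with real-analytic conditional distribution functions. All remaining proofs are in Appendix A.

### 3.3 Identifiability Result

**Theorem 7 (Complete invariants).** *Consider any design.*

*(a) The data determine which intersections of the $F_e$ are derivable. For each derivable $F$, they determine the distribution $f_*\mu_F$ and the images under $f$ of the chambers of $F$. Hence they determine the chamber probabilities.*

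*(b) Two SCMs $p$ and $\tilde p$ have the same chamber probabilities if and only if there is a diffeomorphism $h$ of $\mathbb R^d$ that maps each $F_e$ and each chamber onto itself and satisfies $h_*\tilde\mu_{F_e}=\mu_{F_e}$ for all $e$. In that case $(p,f)$ and $(\tilde p,f\circ h)$ generate the same data, for every mixing $f$.*

*(c) Let $F$ be a flat of positive dimension that is not derivable. For every $p$ and $f$ there is a mixing $\tilde f$ such that $(p,f)$ and $(p,\tilde f)$ generate the same data but $\tilde f_*\mu_F\ne f_*\mu_F$.*

Part (b) is the main statement. It reduces a question about unknown functions to one about finitely many numbers. In particular, derivatives of the densities along intersections of supports carry no further information about the SCM.

Return to the first design of Example 1. The free set of a derivable flat is a subcube of $\{0,1\}^k$ whose indicator is affine, so it is one of the $S_e$. It meets each target set in $0$, $d/4$ or $d/2$ nodes. There are no walls, and all SCMs are indistinguishable.

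**Corollary 8 (Variance sparsity under nonlinear mixing).** *For $d\ge2$, any SCM and any design, there is a smooth invertible reparametrization of $Z$ that has the same distribution as $Z$ in every environment and is not a permutation of coordinatewise maps.*

Thus no criterion based on the distribution of the representation, including variance sparsity, disentangles general nonlinear mixtures from finitely many do-interventions.

## 4 Number of Environments

### 4.1 Sparse Graphs

**Theorem 9 (Square-root law).** *Let $d\ge2$.*

*(a) The data of any model with $K$ environments are also generated by a model with the same design in which at most $K(K-1)$ variables have parents.*

*(b) For any design with $K(K-1)<d$, there is a graph with one edge such that the data of every model with this graph are also generated by independent latent variables.*

*(c) There is an absolute constant $C_0$ with the following property. If $\Delta\ge1$ and $d/\ln d\ge64\Delta^4$, there is a knockout design with*
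$$K\le C_0\,\Delta\sqrt{d\ln d}$$
*under which the graph of every faithful model of in-degree at most $\Delta$ is identified within the graphs of in-degree at most $\Delta$.*

The lower bounds allow arbitrary intervention values. Part (a) holds for each individual model, even if the design is tailored to it. With $O(\log d)$ environments, the data are always consistent with all but $O(\log^2d)$ variables being mutually independent roots. Part (c) shows that multi-node interventions nevertheless keep an almost quadratic advantage over one intervention per node.

### 4.2 Dense Graphs

**Theorem 10 (Unrestricted graphs).** *Let $d\ge3$, and consider identification within all acyclic graphs.*

*(a) For any design with $K<d$, there is a complete acyclic graph that is not identified in any model having this graph.*

*(b) A knockout design that includes the observational environment identifies the graph of every faithful model if and only if, for all $i\ne j$,*
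$$\mathbf 1_{[d]\setminus\{i,j\}}\in\operatorname{span}\{\mathbf 1_{T_e}: i,j\notin T_e\}.\tag{3}$$

Strong separation says that the targets avoiding a node *cover* the other nodes. Condition (3) is its nonlinear counterpart: the targets avoiding a pair must *span* the indicator of the other nodes. The $d$ singleton targets satisfy it, so (a) is sharp up to one environment.

### 4.3 Random Designs

**Theorem 11 (All or nothing).** *Fix $\gamma,\varepsilon\in(0,1)$. Consider the observational environment together with $N$ knockouts, each of which targets every node independently with probability $\gamma$. With probability $1-e^{-\Omega(d)}$ over the design, the following hold.*

*(a) If $N\le(1-\varepsilon)d/(1-\gamma)^2$, the data of every model are also generated by independent latent variables.*

*(b) If $N\ge(1+\varepsilon)d/(1-\gamma)^2$, the graph of every faithful model is identified within all acyclic graphs.*

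For $\gamma=1/2$ the threshold is $4d$. The same random design becomes strongly separating after only $O(\log d)$ environments.

## 5 Related Work

Our setting is that of Bing et al. (2024), with smooth mechanisms and without linearity of the mixing. Lee et al. (2026) obtain graph recovery and finite-sample guarantees from logarithmically many knockouts when the mixing and the SCM are both linear. Varıcı et al. (2024b) treat stochastic multi-node interventions under linear mixing, assuming a target matrix of full rank. For observed variables, logarithmic designs go back to Eberhardt et al. (2005).

Under general mixing, von Kügelgen et al. (2023) and Varıcı et al. (2024a) identify nonparametric models from two stochastic interventions per node. Cao et al. (2026) need only logarithmically many environments, but they observe the same unit before and after a stochastic intervention. Our data are unpaired. For do-interventions, Ahuja et al. (2023) prove identifiability under polynomial mixing and approximate identifiability from many intervention values. The counterexample of Buchholz et al. (2023), a measure-preserving deformation away from the interventional supports, is the precursor of Corollary 8. We know of no earlier classification like Theorem 7(b), nor of the square-root law or the threshold.

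Several ingredients come from elsewhere. Bravo-Hermsdorff et al. (2023) predict unseen interventions on observed variables by products of powers of densities, which is the idea behind (2). Barin-Pacela et al. (2024) use hypersurfaces that survive a diffeomorphism to identify quantized factors. Our transport argument builds on Moser (1965). Lemma 12 is a noncompact version, for a whole grid, of a theorem of Bruveris et al. (2018) on manifolds with corners, and its last step follows the exhaustion method of Greene and Shiohama (1979). The design in Theorem 9(c) adapts cover-free families (Kautz and Singleton, 1964). Lemma 15(i) is a biased variant of a result of Odlyzko (1988).

## 6 Discussion

Under smooth mixing, finitely many do-interventions reveal exactly the chamber probabilities of the latent SCM. These never determine the variables. They can determine a sparse graph from roughly $\sqrt d$ environments, and from no fewer.

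**Limitations.** The results concern population distributions and use the exact geometry of their supports. We provide no estimator and do not treat measurement noise or hidden confounding. The positive results on graphs require faithfulness and a common value for all interventions on a variable. For fixed $\Delta$, a factor of order $\sqrt{\log d}$ separates the bounds in Theorem 9.

**Outlook.** It remains to close this gap and to find the right dependence on $\Delta$. Theorem 7 also gives a way to study restricted mechanism classes, since one need only ask which of their parameters are determined by chamber probabilities.

## Appendix A. Proofs

### A.1 Auxiliary Lemmata

**Proof of Lemma 6.** We have $\pi_j=G_j(a)$, whereas $\pi_{j|i}$ does not depend on $a_i$. For fixed $a_{-i}$, the values $a_i$ with $\pi_j=\pi_{j|i}$ therefore form a level set of $a_i\mapsto G_j(a)$. For almost every $a_{-i}$, this function has nonzero derivative almost everywhere, so its level sets are null. Fubini's theorem finishes the proof. ∎

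**The grid.** On each axis, fix a finite nonempty set of *levels* that includes all intervention values used by the design. The levels and the open intervals into which they cut the axis are its *pieces*. A *cell* is a product of pieces. A *grid flat* is a flat whose clamped values are levels.

Each cell $c$ is relatively open in a unique grid flat $F(c)$. Its *star* $U(c)$ is the open box obtained by replacing each point factor of $c$ by the union of that point and its two adjacent intervals. A grid flat meets $U(c)$ if and only if it contains $F(c)$.

A *factor system* is a tuple of smooth positive functions $p_1,\dots,p_d$ on $\mathbb R^d$ such that (1) defines a finite measure $\mu_F$ on every grid flat. A flat that is a point has mass one. The $p_j$ need not be conditional densities. The *mass* of a cell is $m(c)=\mu_{F(c)}(c)$.

We use Moser's theorem in the following form. Let $U\subseteq\mathbb R^k$ be open and convex. Let $\sigma,\sigma'$ be smooth and positive, with $\sigma'-\sigma$ compactly supported in $U$ and of integral zero. Then a smooth isotopy, compactly supported in $U$, joins the identity to a map $g$ with $g^*\sigma=\sigma'$. (Write $\sigma'-\sigma=\operatorname{div}v$ with $v$ compactly supported, and follow the field $v/((1-s)\sigma'+s\sigma)$ for $s\in[0,1]$.)

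Call a diffeomorphism *admissible* if it is joined to the identity by a smooth isotopy that fixes every grid hyperplane pointwise. Admissible maps preserve cells and are closed under composition.

**Lemma 12 (Transport fixing a grid).** *Let $\sigma,\sigma'$ be smooth, positive and integrable on $\mathbb R^k$. Suppose that they give equal mass to each open cell and agree on the intersection of any two nonparallel grid hyperplanes. Then $g^*\sigma=\sigma'$ for some admissible $g$.*

*Proof.* We repeatedly replace $\sigma$ by an admissible pullback.

*A local construction.* Let $H$ be a grid hyperplane. Write points as $(t,y)$, with $H=\{t=0\}$. Let $\Omega$ be an open neighborhood of $H$ that meets each line $\{y=\text{const}\}$ in an interval. Suppose $\phi$ is smooth on $\Omega$, with $\phi(0,y)=0$ and $\partial_t\phi>0$, and that $\phi=t$ on all grid hyperplanes transverse to $H$.

The maps $\Phi_s(t,y)=((1-s)t+s\phi(t,y),y)$ are open embeddings. Their velocity field $(\partial_s\Phi_s)\circ\Phi_s^{-1}$ is defined on a neighborhood of $H$ common to all $s\in[0,1]$. Multiply it by a cutoff that equals one near $H$ and is supported in this neighborhood and in a thin slab around $H$. The resulting field points along the lines $\{y=\text{const}\}$ and has compact support on each, so its flow exists. The time-one map $g$ is admissible and has these properties:

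- It equals $\Phi_1$ near $H$, and the identity near the other hyperplanes parallel to $H$.
- It has Jacobian determinant one on the transverse hyperplanes, since it changes only $t$ and fixes the lines they contain.
- It equals the identity near any transverse hyperplane near which $\phi=t$.

*Step 1: agreement on the hyperplanes.* Take $\phi(t,y)=t\,\sigma'(0,y)/\sigma(0,y)$. By hypothesis, $\phi=t$ on the transverse hyperplanes. The pullback of $\sigma$ equals $\sigma'$ on $H$ and is unchanged on all other grid hyperplanes. Treat each $H$ in turn.

*Step 2: agreement near the hyperplanes.* Define $\phi$ by
$$\int_0^{\phi(t,y)}\sigma(u,y)\,du=\int_0^t\sigma'(u,y)\,du,$$
on the open set where a solution exists. It is smooth by the implicit function theorem. By Step 1, it equals $t$ on the transverse hyperplanes. The pullback of $\sigma$ equals $\sigma'$ near $H$. If the densities already agree near a transverse hyperplane, then $\phi=t$ near it, because the segments of integration are compact. That agreement is therefore retained. After treating each $H$, we have $\sigma=\sigma'$ near all grid hyperplanes.

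*Step 3: inside an open cell $O$.* If $O$ is bounded, apply Moser's theorem. Otherwise, let $\ell(z)$ be the sum, over the factors of $O$ that are half-lines, of the distance of the coordinate from the endpoint. The slabs $O\cap\{R<\ell<R'\}$ are bounded and convex.

Put $\sigma_n=\sigma$ for even $n$ and $\sigma_n=\sigma'$ for odd $n$. Choose $0=R_0<R_1<\cdots$, tending to infinity so fast that the numbers
$$t_n=\int_{O\cap\{\ell>R_n\}}\sigma_n$$
decrease strictly. We construct a smooth positive $\tau$ on $O$ that equals $\sigma$ near $\partial O$, equals $\sigma_n$ near $\{\ell=R_n\}$, and has mass $t_n-t_{n+1}$ between $R_n$ and $R_{n+1}$. First interpolate between $\sigma$ and $\sigma'$ with a weight that depends on $\ell$. Then, in each slab, multiply by $e^\psi$ with $\psi$ compactly supported, which can produce any positive mass.

On each slab between consecutive even radii, $\tau-\sigma$ has compact support and integral zero. The same holds for $\tau-\sigma'$ between consecutive odd radii. It also holds between $R_0$ and $R_1$, because $\sigma$ and $\sigma'$ give equal mass to $O$. Apply Moser's theorem in all these slabs, to pass first from $\sigma$ to $\tau$ and then from $\tau$ to $\sigma'$. In each passage the supports are disjoint and locally finite, so the isotopies combine to give an admissible map. ∎

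**Lemma 13 (Cell masses classify factor systems).** *If two factor systems have the same cell masses, there is a diffeomorphism $h$ of $\mathbb R^d$ that preserves every cell and satisfies $h^*\mu_F=\tilde\mu_F$ for every grid flat $F$.*

*Proof.* If $H,H'$ are nonparallel grid hyperplanes of a grid flat $F$, then (1) gives
$$\rho_F\,\rho_{H\cap H'}=\rho_H\,\rho_{H'}\quad\text{on }H\cap H'.\tag{4}$$
This identity survives pullback of all the measures by a cell-preserving diffeomorphism $h$. Indeed, let $H$ and $H'$ have normal directions $i$ and $j$, and let $D$ be the Jacobian determinant of $h$ along $H\cap H'$. At a point of $H\cap H'$, the determinants along $H$, $H'$ and $F$ are $D\,\partial_jh_j$, $D\,\partial_ih_i$ and $D\,\partial_ih_i\,\partial_jh_j$.

Treat the grid flats in order of increasing dimension, pulling back the whole first family of measures at each step. When we reach $F$, the two families agree on its proper grid subflats. By (4), the densities $\rho_F$ and $\tilde\rho_F$ satisfy the hypotheses of Lemma 12. Let $g_s$ be the resulting isotopy.

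Write $F=\{z_T=a_T\}$ and $S=S(F)$. Choose a smooth $\chi:\mathbb R^T\to[0,1]$ with $\chi(a_T)=1$, supported in the star of $a_T$. Set
$$h(z)=\big(g_{\chi(z_T)}(z_S),\,z_T\big).$$
This map preserves cells and makes the two measures on $F$ agree. A grid flat that does not contain $F$ either clamps a coordinate in $S$ or clamps a coordinate in $T$ at another level. In both cases $h$ is the identity on it. Hence all flats treated earlier are unaffected. ∎

We next describe the cell masses of an SCM with causal order $1,\dots,d$. For a cell $c$ of $\mathbb R^{k-1}$, let $\nu_c$ be the law of $(Z_1,\dots,Z_{k-1})$ under the intervention $F(c)$, conditioned on $c$. For a level $l$ and an interval $I$ of axis $k$,
$$m(c\times\{l\})=m(c),\qquad m(c\times I)=m(c)\,\theta_k(I\mid c),\tag{5}$$
where $\theta_k(I\mid c)=\int\!\int_Ip_k(t\mid z)\,dt\,d\nu_c(z)$.

**Lemma 14 (Prescribing a mechanism).** *Let $\theta^1,\dots,\theta^n$ be strictly positive probability vectors on the intervals of an axis. There is $\eta>0$, depending only on these vectors, with the following property. Let $\nu_1,\dots,\nu_n$ be probability measures on a Euclidean space, and suppose $\nu_r(B_r)>1-\eta$ for disjoint Borel sets $B_r$. Then some smooth positive conditional density satisfies*
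$$\int\!\int_Ip(t\mid z)\,dt\,d\nu_r(z)=\theta^r(I)\quad\text{for all }r\text{ and }I.$$
*It can be taken of the form*
$$p(t\mid z)=\lambda\varphi(t)+\sum_I\Big(q_I(z)-\lambda\int_I\varphi\Big)\kappa_I(t\mid z),\tag{6}$$
*with positive weights. Here $\varphi$ is the standard normal density, $\lambda>0$ is arbitrarily small, and the $\kappa_I$ are any smooth conditional densities supported in $I$.*

*Proof.* Choose compact sets $B'_r\subseteq B_r$ with $\nu_r(B_r')>1-\eta$, and a smooth partition of unity $(\psi_r)$ with $\psi_r=1$ on $B'_r$. The stochastic matrix $Q_{rs}=\int\psi_s\,d\nu_r$ is within $2\eta$ of the identity in the row-sum norm. For small $\eta$, the vectors $\vartheta^s=\sum_r(Q^{-1})_{sr}\theta^r$ are therefore strictly positive probability vectors. Put $q=\sum_s\psi_s\vartheta^s$. Then $\int q\,d\nu_r=\theta^r$, and $q$ is bounded away from zero. For small $\lambda$, (6) is positive and gives probability $q_I(z)$ to $I$. ∎

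The measures $\nu_c$ live on disjoint cells. By Lemma 14, any strictly positive table $\theta_k(\cdot\mid\cdot)$ can therefore be realized, whatever the earlier mechanisms are.

**Lemma 15 (Random spans).** *Fix $\gamma,\delta\in(0,1)$. Let $B$ be an $n\times r$ matrix with independent Bernoulli$(\gamma)$ entries. The following hold with probability $1-e^{-\Omega(n)}$.*

*(i) If $r\le(1-\delta)n$, the only $0/1$ vectors in the column span are zero and the columns.*

*(ii) If $r\ge(1+\delta)n$, the columns span $\mathbb R^n$.*

*Proof.* Let $\xi$ have $k$ independent Bernoulli$(\gamma)$ entries. Let $\beta_k$ be the supremum of $\Pr(w\cdot\xi\in\{0,1\})$ over vectors $w$ with no zero entry. For $k\ge2$, the sum $w_1\xi_1+w_2\xi_2$ takes at least three values, so $\beta_k\le1-\min(\gamma,1-\gamma)^2$. The Kolmogorov–Rogozin inequality (Rogozin, 1961) gives $\sup_x\Pr(w\cdot\xi=x)\le C_\gamma/\sqrt k$, so $\beta_k\to0$. Consequently
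$$\sum_{k=2}^n\min\{8^n,(2n^2)^k\}\,\beta_k^{\delta n}=e^{-\Omega(n)}.\tag{7}$$
To see this, split the sum at a constant beyond which $\beta_k^\delta\le1/16$.

If (i) fails, some $0/1$ vector is a combination of $k\ge2$ linearly independent columns with nonzero coefficients. Choose these columns, $k$ rows on which they are independent, and the $k$ values of the vector in those rows. There are at most $\binom rk\binom nk2^k$ choices. The entries in the chosen rows determine the coefficients. Each of the remaining $n-k\ge\delta n$ rows then yields a value in $\{0,1\}$ with probability at most $\beta_k$, independently. So (7) bounds the failure probability.

For (ii), we may take $r=\lceil(1+\delta)n\rceil$. A zero row is exponentially unlikely. Otherwise, failure gives a minimal dependent set of $k\ge2$ rows. Its linear relation has nonzero coefficients and is determined up to scale by some $k-1$ columns. There are at most $\binom nk\binom r{k-1}$ choices. Each of the at least $\delta n$ other columns satisfies the relation with probability at most $\beta_k$. Again (7) applies. ∎

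### A.2 Proof of Theorem 7 and Corollary 8

**Part (a).** The support of $P_e$ in $\mathcal X$ is $M_e=f(F_e)$. Let $E\subseteq[K]$ be nonempty and such that $M=\bigcap_{e\in E}M_e$ is nonempty. Then $M=f(F)$, where $F=\bigcap_{e\in E}F_e$. For nonempty $E'\subseteq E$,
$$\dim\bigcap_{e\in E'}M_e=\Big|\bigcap_{e\in E'}S_e\Big|.$$
By inclusion–exclusion, the data determine the family $(S_e)_{e\in E}$ up to relabeling. They therefore determine whether $A=S(F)$ satisfies $\mathbf 1_A=\sum_{e\in E}\alpha_e\mathbf 1_{S_e}$, and with which coefficients.

Suppose it does, and fix $x=f(z)\in M$. Let $r_e$ be the continuous density of $P_e$ with respect to surface measure on $M_e$. Choose linearly independent vectors $u_j$, for $j\in\bigcup_{e\in E}S_e$, such that $u_{S_e}$ spans the tangent space of $M_e$ at $x$ for every $e\in E$. One possible choice is $u_j=\partial_jf(z)$. We claim that for every choice, the surface density of $f_*\mu_F$ is
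$$r_F(x)=\frac1{\operatorname{vol}(u_A)}\prod_{e\in E}\big[r_e(x)\operatorname{vol}(u_{S_e})\big]^{\alpha_e},\tag{8}$$
where $\operatorname{vol}$ is the volume of the parallelepiped that the vectors span.

Write $u_j=\sum_iJ_{ij}\partial_if(z)$. Let the *pattern* of $j$ be $\{e\in E:j\in S_e\}$. If $J_{ij}\ne0$, the pattern of $i$ contains that of $j$. Thus $J$ is block triangular, with one diagonal block per pattern. Spread the logarithm of the absolute determinant of each block evenly over its indices. This gives numbers $w_j$ with $\log|\det J_{BB}|=\sum_{j\in B}w_j$ for every union $B$ of blocks.

Each $S_e$, and also $A$, is a union of blocks whose coordinate subspace $J$ preserves. The change of variables formula now gives
$$r_e(x)\operatorname{vol}(u_{S_e})=\prod_{j\in S_e}p_j(z)\exp(w_j),\qquad r_F(x)\operatorname{vol}(u_A)=\prod_{j\in A}p_j(z)\exp(w_j).$$
These identities imply (8), whose right side involves only the data.

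Finally, the images of the walls of $F$ are the intersections $M\cap M_e$ of codimension one in $M$. The images of the chambers are the components of their complement in $M$.

**Part (b).** If $h$ exists, apply (a) to the models $(p,\mathrm{id})$ and $(\tilde p,h)$. It gives $h_*\tilde\mu_F=\mu_F$ for all derivable $F$, so the chamber probabilities agree.

Conversely, suppose they agree. We modify $p$, as a factor system, until its cell masses equal those of $\tilde p$. Every modification is confined to a compact set, so all masses stay finite.

*Stage 1: moving mass inside chambers.* Let $F$ be derivable. Let $c^-$ and $c^+$ be adjacent open cells of $F$ in the same chamber. Their common facet $c$ lies in a hyperplane $F\cap\{z_j=l\}$ that is not a wall.

An observed flat that meets $U(c)$ contains this hyperplane. It must leave $j$ free, since otherwise it would cut out the hyperplane as a wall. Hence it contains $F$. Derivable flats are intersections of observed flats, so any derivable flat that meets $U(c)$ also contains $F$.

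Let $h$ be a map in the flow of $\chi\,\partial_j$, where $\chi\ge0$ is smooth and compactly supported in $U(c)$. Replace the factors by
$$p_j'=(p_j\circ h)\,\partial_jh_j,\qquad p_i'=p_i\circ h\quad(i\ne j).$$
By the preceding paragraph, the flow preserves every observed flat, and hence every derivable flat, wall and chamber. On each observed or derivable flat, the new measure is the pullback of the old one by $h$. So all chamber probabilities are unchanged, and the measure on a derivable flat can change only if that flat contains $F$.

Among the open cells of $F$, only $c^-$ and $c^+$ change mass. Take $\chi$ positive on a large box and run the flow for a long time, forward or backward. Then $h(c^+)$ can be made to contain, or to avoid, any given compact subset of $U(c)\cap F$. By continuity, the total mass of the two cells can be split into any two positive parts.

The open cells in a chamber form a connected graph under adjacency. Finitely many such moves therefore turn one positive vector of masses on these cells into any other with the same sum: follow the segment between the vectors in small steps, routing each step along a spanning tree.

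Treat the derivable flats in order of increasing dimension. Afterwards, their open cells have the same masses as under $\tilde p$. The observed measures have been pulled back by one diffeomorphism $h_1$, which preserves observed flats and chambers.

*Stage 2: adjusting the other flats.* Let $F$ be a grid flat of positive dimension that is not derivable. By Definition 3 and linear duality, there is $w\in\mathbb R^d$ with
$$w\cdot\mathbf 1_{S(F)}=1,\qquad w\cdot\mathbf 1_{S_e}=0\quad\text{whenever }F_e\supseteq F.$$
Let $c$ be an open cell of $F$, and let $\psi$ be smooth and compactly supported in $U(c)$. Replace each $p_i$ by $p_i\exp(w_i\psi)$.

Only grid flats $F'\supseteq F$ are affected, and their densities are multiplied by $\exp(\psi\,w\cdot\mathbf 1_{S(F')})$. If $F'$ is derivable, (2) shows that this factor is one. On $F$ the factor is $e^\psi$. So $c$ can be given any positive mass without changing the other open cells of $F$. Treat the nonderivable flats in order of increasing dimension. Afterwards, all cell masses equal those of $\tilde p$, and no observed measure has changed in this stage.

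*Stage 3: matching the densities.* Lemma 13 gives a cell-preserving $h_2$ that pulls the modified measures back to those of $\tilde p$. Then $h=h_1\circ h_2$ satisfies $h^*\mu_{F_e}=\tilde\mu_{F_e}$ for all $e$, and it preserves observed flats and chambers.

**Part (c).** Enlarge the grid so that $F$ is a grid flat. Apply one move of Stage 2 to $F$, with $\psi$ chosen to change the density on $c$ while keeping its mass. Any other affected flat is nonderivable and strictly contains $F$. Restore the cell masses of these flats by further moves of Stage 2, which do not affect $F$.

The resulting system has the same cell masses and observed measures as $p$, but a different measure on $F$. By Lemma 13, some cell-preserving $h$ preserves every $\mu_{F_e}$ but not $\mu_F$. Take $\tilde f=f\circ h$. ∎

**Proof of Corollary 8.** There are infinitely many one-dimensional flats and only finitely many derivable ones, so part (c) applies. Its map $h$ is not the identity, and $h(Z)$ has the law of $Z$ in every environment. Suppose $h$ were a permutation of coordinatewise maps. Since it preserves cells, the permutation would be trivial and the maps increasing. An increasing map that preserves a law with positive density is the identity. Each variable is free in some environment, so $h$ would be the identity, a contradiction. ∎

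The positive results need one more consequence of part (a).

**Lemma 16 (Alignment).** *Suppose two models have the same data and the first has a knockout design. Then the second also has a knockout design, and the dimensions agree. After translating, relabeling and reflecting variables, both designs have common point $0$ and the same free sets, and*
$$\mu_A(z_j>0)=\tilde\mu_A(z_j>0)$$
*whenever $A$ is derivable and has a wall in direction $j$.*

*Proof.* All supports contain $f(a)$, so all flats of the second design contain $\tilde f^{-1}(f(a))$. Translate both common points to $0$. Every variable is free somewhere, so the inclusion–exclusion argument of part (a), with $E=[K]$, matches the dimensions and the free sets.

The images of $Df(0)$ and $D\tilde f(0)$ both equal the sum of the tangent spaces of the supports. Hence $Df(0)=D\tilde f(0)J$ for some matrix $J$. Reflect $\tilde z_j$ whenever $J_{jj}<0$.

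For derivable $A$, the map $\tilde f^{-1}\circ f$ is a diffeomorphism of the flat $A$, with differential $J_{AA}$ at $0$. By part (a), it carries $\mu_A$ to $\tilde\mu_A$. It preserves a wall $\{z_j=0\}$, so $J_{jj}\ne0$, and thus $J_{jj}>0$. It therefore preserves both sides of this wall. ∎

### A.3 Proof of Theorem 9

Let $W$ be the set of all wall directions. If $F_e$ cuts a wall in direction $j$ from a derivable flat, then multiplying (2) entrywise by $\mathbf 1_{T_e}$ gives
$$\mathbf 1_{\{j\}}\in\operatorname{span}\{\mathbf 1_{T_e\cap S_{e'}}:e'\ne e\}.$$
This space has dimension at most $K-1$. Summing over $e$, we obtain
$$|W|\le K(K-1).$$
Whether a point of a derivable flat lies in a given chamber depends only on the pieces that contain its coordinates in $W$.

**Part (a).** Order the variables with those outside $W$ first, followed by those in $W$ in a causal order of $p$. In the new SCM, let the variables outside $W$ be independent standard normals.

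Consider $k\in W$ and a cell $c$ of the preceding coordinates. Let $F$ clamp exactly those preceding coordinates in which $c$ is a point, at those points. Use Lemma 14 to choose $\tilde p_k$ with
$$\tilde\theta_k(I\mid c)=\mu_F\big(z_k\in I\ \big|\ z_l\in c_l\text{ for all }l\in W\text{ that precede }k\big).$$
Clamping later members of $W$ does not change the right side, since under $p$ they are not ancestors of $k$ or of earlier members of $W$. The right side also depends on the coordinates of $c$ outside $W$ only through $F$.

By (5) and the chain rule, the pieces containing $(Z_k)_{k\in W}$ therefore have the same joint law under $p$ and $\tilde p$, on every grid flat. The chamber probabilities agree, and Theorem 7(b) applies. Only variables in $W$ have parents in $\tilde p$.

**Part (b).** Choose $j\notin W$ and $i\ne j$. Consider any SCM whose only edge is $i\to j$. Replacing $p_j$ by a standard normal density leaves the law of the other variables unchanged under every intervention. The chamber probabilities are unchanged, and Theorem 7(b) applies.

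**Part (c).** We first construct a knockout design with the following property.

> $(\ast)$ For all $i,j\in[d]$, possibly equal, and all $L\subseteq[d]\setminus\{i,j\}$ with $|L|\le4\Delta$, some observed free set $A$ contains $i$ and $j$, avoids $L$, and has a wall in direction $j$.

Put $b=\lceil\Delta^{-1}\sqrt{d/\ln d}\,\rceil$ and $n=\lceil d/b\rceil$. The hypothesis gives $8\Delta\le b\le n$. Embed $[d]$ in $\mathbb Z_n\times\{0,\dots,b-1\}$. The unused points are dummies, which we delete at the end.

Partition the points $(x,y)$ in two ways: by $x$, and by $x+y \bmod n$. Each partition has $n$ blocks of size $b$. Any two distinct points lie in different blocks of at least one partition. Use all $2n$ blocks as target sets.

For a given partition, generate a random free set $A$ by treating its blocks independently:

- With probability $1/2$, *probe* the block: include exactly one of its points, chosen uniformly.
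- Otherwise, include each of its points independently with probability $1/(8\Delta)$.

If a probed block contributes $j$, the environment that targets this block cuts a wall of $A$ in direction $j$.

Fix $(i,j,L)$ with $i\ne j$, and use a partition that separates $i$ from $j$. With probability $\frac1{2b}\cdot\frac1{16\Delta}$, the block of $j$ is probed and contributes $j$, while the block of $i$ is not probed and contributes $i$. Given this event, each point of $L$ lies in $A$ with probability at most $1/(8\Delta)$. So $A$ avoids $L$ with conditional probability at least $1/2$. Altogether, $A$ meets the requirement of $(\ast)$ with probability at least $1/(64\Delta b)$. The same bound holds for $i=j$, by omitting the condition on the block of $i$.

There are at most $d^{4\Delta+2}$ triples $(i,j,L)$. Draw $\lceil64\Delta b(4\Delta+3)\ln d\rceil$ independent free sets for each partition. By a union bound, $(\ast)$ fails with probability at most $1/d$. The number of environments is
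$$O(d/b+\Delta^2b\ln d)=O(\Delta\sqrt{d\ln d}).$$

Now take two models of in-degree at most $\Delta$ with the same data, the first of which is faithful and has this design. Align them by Lemma 16. Given $i$ and $j$, let $L$ consist of the parents of $i$ and $j$ in either model, other than $i$ and $j$ themselves. Take $A$ from $(\ast)$.

In both models, the intervention with free set $A$ clamps every parent of $i$ or $j$ outside $\{i,j\}$. Hence
$$\pi_{j|i}=\mu_A(z_j>0)=\tilde\mu_A(z_j>0)=\tilde\pi_{j|i}.$$
The case $i=j$ gives $\pi_j=\tilde\pi_j$. For an edge $i\to j$ of the first model, faithfulness now yields $\tilde\pi_{j|i}\ne\tilde\pi_j$. So $i\to j$ is also an edge of the second model. ∎

### A.4 Proof of Theorem 10

The lower bounds rest on rerouting an edge through the remaining variables.

**Lemma 17 (Rerouting).** *Let $p$ have causal order $1,\dots,d$, with $d\ge3$. There is an SCM $\tilde p$ with the same order and without the edge $1\to d$ that has the same cell masses, except possibly for cells with free set $\{d\}$ or $\{1,d\}$. If axis $1$ has a single level, only the exception $\{1,d\}$ is needed.*

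*Proof.* Keep $\tilde p_1=p_1$, and fix a small $\epsilon>0$. For each piece $b$ of axis 1, recall that $\nu_b$ is the law of $Z_1$ on that piece. Choose a smooth partition of unity $(\omega_b)$ on $\mathbb R$ with $\int\omega_b\,d\nu_b>1-\epsilon$.

For $1<k<d$ and each interval $I$ of axis $k$, choose smooth densities $\kappa_{I,b}$ with pairwise disjoint compact supports in $I$. Let $D_{k,b}$ be the union over $I$ of the supports of $\kappa_{I,b}$. Successively for $k=2,\dots,d-1$, realize the original table $\theta_k$ by (6), taking $\lambda<\epsilon$ and
$$\kappa_I(t\mid z)=\sum_b\omega_b(z_1)\,\kappa_{I,b}(t).$$
By (5), all cell masses in $\mathbb R^{d-1}$ are as under $p$. Let $m_0>0$ be the smallest of them. It does not depend on $\epsilon$.

The position of a free middle variable inside its interval now records the piece that contains $Z_1$. Indeed, given the preceding variables, a free $Z_k$ lies in $D_{k,b}$ with probability at least $(1-\epsilon)\,\omega_b(Z_1)$. Thus the event $\{Z_1\in b,\ Z_k\notin D_{k,b}\}$ has probability at most $2\epsilon$.

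Let $c'$ be a cell of the middle coordinates $2,\dots,d-1$ that is not a point, and let $k$ be its first free coordinate. The marginal of $\tilde\nu_{b\times c'}$ on the middle coordinates gives probability at least $1-2\epsilon/m_0$ to
$$B_{b,c'}=c'\cap\{z_k\in D_{k,b}\}.$$
Assign to this marginal the vector $\theta_d(\cdot\mid b\times c')$. If $c'$ is a point, use only the point mass at $c'$, with the set $c'$ and the vector $\theta_d(\cdot\mid\{l\}\times c')$ for one fixed level $l$ of axis 1.

All these sets are disjoint, and the assigned vectors do not depend on $\epsilon$. For small $\epsilon$, Lemma 14 gives a mechanism $\tilde p_d(t\mid z_2,\dots,z_{d-1})$ that realizes all of them. By (5), a cell mass can differ only if coordinate $d$ is free, all middle coordinates are clamped, and the first piece is not $\{l\}$. ∎

**Part (a).** Let $V=\operatorname{span}\{\mathbf 1_{S_e}\}$, which is a proper subspace of $\mathbb R^d$. We claim that for some $i\ne j$, neither $\mathbf 1_{\{j\}}$ nor $\mathbf 1_{\{i,j\}}$ lies in $V$. Suppose not, and take $j$ with $\mathbf 1_{\{j\}}\notin V$. Then every $\mathbf 1_{\{i,j\}}$ lies in $V$, so no $\mathbf 1_{\{i\}}$ does. The supposition then puts the indicators of all pairs in $V$. For $d\ge3$ they span $\mathbb R^d$, a contradiction.

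No derivable flat has free set $\{j\}$ or $\{i,j\}$. Take a complete graph with $i$ first and $j$ last. For any SCM with this graph, Lemma 17 gives an SCM with fewer edges and the same chamber probabilities. Theorem 7(b) applies.

**Part (b).** The coefficients in (2) sum to one, and the observational environment is present. Condition (3) therefore says exactly that $\{i,j\}$ is derivable.

If some pair is not derivable, use a grid with one level per axis and argue as in (a), with the last sentence of Lemma 17. Faithful models with the required complete graph exist: by Lemma 6, a suitable translate of a linear Gaussian SCM is one.

Suppose all pairs are derivable. Then so are all singletons, because
$$(d-2)\mathbf 1_{\{j\}}=\sum_{i\ne j}\mathbf 1_{\{i,j\}}-\mathbf 1_{[d]}.$$
Since $\{i\}$ is an intersection of observed free sets, some environment leaves $i$ free and clamps $j$. It cuts a wall in direction $j$ from both $\{j\}$ and $\{i,j\}$. By Lemma 16, any model with the same data has, after alignment, the same numbers $\pi_j$ and $\pi_{j|i}$. By faithfulness, its graph contains every true edge. ∎

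### A.5 Proof of Theorem 11

Fix a pair $\{i,j\}$. The number $r$ of random targets that avoid it is binomial with parameters $N$ and $(1-\gamma)^2$. Given which targets these are, their restrictions to the other $n=d-2$ nodes are independent Bernoulli$(\gamma)$ vectors. By Chernoff's bound, with probability $1-e^{-\Omega(d)}$ we have $r\le(1-\varepsilon/2)n$ in case (a), and $r\ge(1+\varepsilon/2)n$ in case (b). A union bound lets us apply Lemma 15 to all pairs at once.

In case (b), the targets that avoid each pair span the whole space on the remaining nodes. So (3) holds, and Theorem 10(b) applies.

In case (a), let $A$ be derivable with $|A|\ge2$, and choose a pair inside $A$. By (2), the vector $\mathbf 1_{[d]\setminus A}$ lies in the span of the targets that avoid this pair. Lemma 15(i) shows that $A$ is $[d]$ or another observed free set.

For a random environment $e$ and any $e'\ne e$, the size of $T_e\cap S_{e'}$ is binomial with mean at least $\gamma(1-\gamma)d$. With probability $1-e^{-\Omega(d)}$, none of these $O(d^2)$ sizes equals one. Then no derivable flat of dimension at least two has a wall, and each has a single chamber, of probability one.

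The only remaining derivable flats are axes through $a$. The independent model
$$\tilde p_j(t)=p_j(t\mid a_{\mathrm{Pa}_j})$$
has the same law as $p$ on each of these axes. All chamber probabilities therefore agree, and Theorem 7(b) completes the proof. ∎
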